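\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\mem}{\mathsf{mem}}
\newcommand{\clk}{\mathsf{clk}}
\newcommand{\Dec}{\mathsf{Dec}}

\title{A Sharp Memory Law for Hierarchical Languages\\ Below the Reconstruction Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaitonde, Koehler, Mossel, Shin and Sly showed that an autoregressive model with $O(\log n)$ bits of working memory can sample the $n$ leaves of a broadcast process on a $d$-ary tree. Their model stores its position and the labels of all ancestors of the current leaf. We determine how far this can be improved for sampling in total variation, when the root is not reconstructible and the edge correlation satisfies $d\rho^2<1$. For the Ising and coloring languages, and every other symmetric channel, the optimal memory is $(\gamma+o(1))\log_2 n$ bits, where $\gamma=\log d/\log(1/(d\rho^4))<1$. We also find the optimal tradeoff with the context length. Almost all of this memory is a counter: a model that is told its position needs only $o(\log n)$ bits, even for polynomially small error. The construction repeatedly doubles the order up to which a cheap sampler has the correct marginals. For the Ising language we prove that $\Omega(\sqrt{\log n})$ bits remain necessary when the position is given, and that this is tight for $d\rho<1$.
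\end{abstract}

\section{Introduction}

A reasoning model can replace a long context by a short summary, which it rewrites as it generates. Gaitonde et al.~\cite{GKMSS} made this precise for the language formed by the $n=d^h$ leaves of a broadcast process on a $d$-ary tree of height $h$. They showed that autoregression with a short context fails to reproduce this language, while $O(\log n)$ bits of working memory suffice to sample it exactly. They prove no lower bound on the memory. We ask how much of it is needed, and for what.

\paragraph{Two things to remember.} The sampler of~\cite[Theorem 3.4]{GKMSS} walks through the tree in depth-first order. It stores its \emph{position}, which takes $\log_2 n$ bits, and the \emph{labels} of the ancestors of the current leaf, which take $h\log_2 q$ bits over an alphabet of size $q$. The position could be supplied from outside, as a positional encoding supplies it to a transformer. The labels carry the hierarchical content of the language. We therefore study the memory both with and without a free clock.

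\paragraph{The subcritical regime.} The context lower bounds of~\cite{GKMSS} concern strong correlations, where the leaves retain information about the root. We consider the complementary regime, where this information decays. The top of the tree can then be discarded. However, each of the lowest $\Theta(h)$ levels still leaves a detectable trace in a single sample, so none of these can be dropped. One might expect each of them to cost a constant number of bits. We show that they cost $o(1)$ bits on average.

\paragraph{Our analysis: matching marginals of growing order.} If the bottom $h/k$ levels or so are sampled honestly, the output is sensitive only to the $O(k)$-wise marginals of the layer above them. It is therefore enough to match those marginals with little memory. We stack many copies of a cheap sampler that is correct to order $k$. In one random layer we insert a correction that cancels, on average, all errors of order at most $2k$. This correction has negative probabilities. Non-reconstruction and hypercontractivity let us replace it, together with a few honest layers beneath it, by a true sampler. Only one layer is corrected, so the memory per level barely grows, and we can repeat.

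\subsection{Summary of our results}

\paragraph{Matching bounds: the optimal memory.} In the reasoning model of~\cite{GKMSS} with context length $d^w$, the optimal memory in the subcritical regime is
\[
 \max\{\gamma\log_2 n-\log_2 d^w,\,0\}+o(\log n)\ \text{ bits},\qquad \gamma=\frac{\log d}{\log(1/(d\rho^4))}
\]
(Theorem~\ref{thm:main}). For the Ising language with $d=3$, $\rho=1/2$ and $w=0$, this is about $0.66\log_2 n$ bits. The depth-first sampler uses about $1.63\log_2 n$.

\paragraph{Upper bound: sublogarithmic reasoning suffices with a clock.} The leading term is spent entirely on counting. Given its position, a model can reach any inverse polynomial error with $\log n\cdot 2^{-\Omega(\sqrt{\log\log n})}$ bits (Theorem~\ref{thm:clock}). For the Ising language this holds all the way up to the Kesten--Stigum threshold $d\rho^2=1$.

\paragraph{Lower bound: a square-root barrier.} For the Ising language, a model with a clock still needs $\Omega(\sqrt{\log n})$ bits. This order is attained when $d\rho<1$ (Theorem~\ref{thm:sqrt}).

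\subsection{Related Work}

\paragraph{Hierarchical languages.} To our knowledge, the depth-first sampler of~\cite{GKMSS} was the best known bound on the memory, with or without a clock. Wen, Liang and Lu~\cite{WLL} study a different resource for the Ising language, the number of parallel decoding rounds. They find the exponent $\log d/(4\log(1/\rho))$ below the Kesten--Stigum threshold. Chen~\cite{Chen} computes the scale beyond which a majority-rule hierarchical model is close to a product measure, and our removal of the top levels is a calculation of the same kind. Restricted \emph{inference} on broadcast trees has been studied for bounded memory~\cite{JKLM} and for low-degree polynomials~\cite{HM}.

\paragraph{Sampling with limited memory.} Our clocked models are essentially the branching-program samplers of Chattopadhyay, Goodman and Zuckerman~\cite{CGZ}, who prove a direct product theorem for them. Our square-root lower bound combines a step of that type with the standard rank bound for hidden Markov models (see~\cite{GSPEC}). The exact ranks needed to write a tree tensor network as a chain are studied in~\cite{BBM}. Feng and Meng~\cite{FM} determine the memory needed, with a free clock, to generate from a fixed two-state hidden Markov source. In our setting the number of latent variables crossing a cut grows with $n$, and the difficulty is to avoid storing them.

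\paragraph{Other related work.} The duality between matching marginals and low-degree polynomials is standard in pseudorandomness~\cite{Bazzi,BIVW}, as are small sample spaces with prescribed marginals~\cite{KM}. Our doubling step is similar in spirit to the use of random corrections to double the order of an approximation in quantum simulation~\cite{Campbell,CBH}. Linearizing the posterior recursion is a classical method~\cite{JM,Sly}, and concentration of the posterior under non-reconstruction was proved for colorings by Sly and Zhang~\cite{SZ}. We prove the moment version that we need.

\subsection{Organization}
Section~\ref{sec:model} defines the languages and the two memory models. Section~\ref{sec:results} states the theorems, whose proofs are in the appendices. Section~\ref{sec:limits} lists what remains open.

\section{Broadcast Languages and Reasoning Models}\label{sec:model}

Fix $d,q\ge2$ and let $\Sigma=\mathbb{Z}_q$. We consider the symmetric channels
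\[
 \kappa(a,b)=\rho\,\mathbf 1\{a=b\}+\frac{1-\rho}{q},\qquad -\frac1{q-1}\le\rho<1,\quad\rho\ne0.
\]
The Ising channel is the case $q=2$, $\rho>0$. The coloring channel is the case $\rho=-1/(q-1)$. We write $\lambda=d\rho^2$.

\begin{defn}[Broadcast Language]
Give the root of the $d$-ary tree of height $j$ the label $a$. Draw the label $X_v$ of every other node by applying $\kappa$ to the label of its parent, independently across edges. Let $B_j(a,\cdot)$ be the law of the leaves, read from left to right. The \emph{language} of height $j$ is $P_j=\frac1q\sum_aB_j(a,\cdot)$. It is \emph{subcritical} if $\lambda<1$ and $\TV(B_j(a,\cdot),P_j)\to0$ as $j\to\infty$.
\end{defn}

The Ising language is subcritical exactly when $d\rho^2<1$~\cite{BRZ,EKPS}. For large $q$, the coloring language is subcritical when $d\le q(\ln q+\ln\ln q+1-\ln2-o_q(1))$~\cite{Sly}.

The first memory model is that of~\cite[Section 3.3]{GKMSS}.

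\begin{defn}[Reasoning Model]
A reasoning model with context depth $w\le h$ and finite memory set $\mathcal M$ is a transition kernel from $(\Sigma^{d^w}\cup\{\emptyset\})\times\mathcal M$ to $\Sigma^{d^w}\times\mathcal M$. It is applied $d^{h-w}$ times, starting from $\emptyset$ and a fixed memory state, and the blocks it produces are concatenated. We write $\mem_\varepsilon(h,w)$ for the least $\log_2|\mathcal M|$ such that the output of some model is within total variation distance $\varepsilon$ of $P_h$.
\end{defn}

The kernel may depend on $h$ and $w$, but it is the same at every step. The second model removes this restriction.

\begin{defn}[Clocked Model]
A clocked model is a sequence $p_1,\dots,p_n$ of transition kernels from $\mathcal M$ to $\Sigma\times\mathcal M$. It starts from a fixed state and uses $p_t$ to draw the $t$th token and the next state. We write $\clk_\varepsilon(h)$ for the least $\log_2|\mathcal M|$ such that the output of some clocked model is within total variation distance $\varepsilon$ of $P_h$.
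\end{defn}

A clocked model has no context window. Any past token it uses must be kept in its memory.

\section{Theoretical results}\label{sec:results}

Throughout, $n=d^h$, logarithms are in base $2$ unless written $\ln$, and $h\to\infty$. The constants $c,C>0$ and those in asymptotic notation may depend on $d,q,\rho$ and on the fixed accuracy parameter.

\paragraph{Appendices.} Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}, Theorem~\ref{thm:clock} in Appendix~\ref{app:clock}, and Theorem~\ref{thm:sqrt} in Appendix~\ref{app:sqrt}.

\subsection{The Optimal Tradeoff Between Context and Memory}

\begin{thm}\label{thm:main}
Consider a subcritical language, fix $\varepsilon\in(0,1)$, and let $\gamma=\log d/\log(1/(d\rho^4))$. Uniformly over $0\le w\le h$,
\[
 -O(1)\ \le\ \mem_\varepsilon(h,w)-\max\{\gamma h-w,0\}\log d\ \le\ O\big(h\,2^{-\frac12\sqrt{\log h}}\big).
\]
In particular, $\mem_\varepsilon(h,0)=(\gamma+o(1))\log n$.
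\end{thm}

Thus, for contexts of length up to $n^\gamma$, the context length times the optimal number of memory states is $n^{\gamma+o(1)}$. Since $d\rho^4=\lambda^2/d$, we have $0<\gamma<1$, and $\gamma\to1$ as $\lambda\uparrow1$.

To see where $\gamma$ comes from, note that two sibling subtrees of height $i$ have correlation of order $\lambda^i$, and that a sample contains about $d^{h-i}$ such pairs. Level $i$ is therefore detectable when the quantity
\begin{equation}\label{eq:gamma}
 d^{h-i}\lambda^{2i}=(d\rho^4)^{\,i-\gamma h}
\end{equation}
is large. For the lower bound, we show that the future output reveals the current position modulo a power of $d$ of order $n^\gamma$, so the memory must determine that residue. The upper bound says that the model needs almost nothing else. This is the harder direction, and it rests on the next theorem.

\subsection{Reasoning with a Clock}

\begin{thm}\label{thm:clock}
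For every subcritical language and every fixed $A>0$,
\[
 \clk_{n^{-A}}(h)=O\big(h\,2^{-\frac12\sqrt{\log h}}\big)=o(\log n).
\]
\end{thm}

Equivalently, the language is polynomially close to a time-inhomogeneous hidden Markov model with $n^{o(1)}$ states. The bound counts all states, so it holds on every run of the sampler.

\subsection{Limits of Clocked Models}

\begin{thm}\label{thm:sqrt}
Consider the Ising language with $0<\rho<1$, and fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] We have $\clk_\varepsilon(h)=\Omega(\sqrt{\log n})$. If $d\rho<1$, then $\clk_\varepsilon(h)=\Theta(\sqrt{\log n})$.
\item[(ii)] The lower bound improves to $\Omega(h/\log h)$ if $d\rho^2=1$, and to $\Omega(h)$ if $d\rho^2>1$. Exact sampling requires $\clk_0(h)\ge\lfloor(h-1)/2\rfloor$ for every $\rho$.
\end{enumerate}
\end{thm}

Part (i) limits any further improvement of Theorem~\ref{thm:clock}. Part (ii) comes from the same inequality. It shows that Theorem~\ref{thm:clock} extends neither above the Kesten--Stigum threshold nor to zero error.

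\section{Limitations}\label{sec:limits}

For the Ising language with $1/d\le\rho<1/\sqrt d$, we place the clocked memory between $\sqrt h$ and $h\,2^{-\frac12\sqrt{\log h}}$, but we do not determine its order. At $d\rho^2=1$ we do not know whether it is $o(h)$. As in~\cite{GKMSS}, the transition kernels are arbitrary and only memory is counted. Our sampler is obtained by convex duality. We do not claim that training finds it, and we report no experiments.

\appendix

\section{Overview of the Appendix}

Appendix~\ref{app:prelim} sets up the composition of samplers and quotes two standard inequalities. Appendix~\ref{app:moments} bounds the moments of the root posterior. Appendix~\ref{app:clock} contains the main construction. Appendix~\ref{app:main} adds a counter to it and proves the matching lower bound. Appendix~\ref{app:sqrt} proves the square-root bounds and is independent of the others.

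\section{Further Preliminaries}\label{app:prelim}

\subsection{Kernels and Their Width}

A \emph{kernel of depth $x$} is a function $K:\Sigma\times\Sigma^{d^x}\to\mathbb R$ with $\sum_yK(a,y)=1$ for every $a$. It may take negative values, and we call it \emph{stochastic} if it does not. The composition $K\circ K'$ applies $K'$ to each output of $K$:
\[
 (K\circ K')(a,(y_1,\dots,y_{d^x}))=\sum_{z\in\Sigma^{d^x}}K(a,z)\prod_{i}K'(z_i,y_i).
\]
Composition is associative, and $B_x\circ B_j=B_{x+j}$.

For a set $S$ of leaves, let $K_S(a,\cdot)$ be the marginal of $K(a,\cdot)$ on $S$. We write $K\equiv_k\tilde K$ if $K_S=\tilde K_S$ whenever $|S|\le k$. Suppose $S$ meets the blocks $y_i$ with $i\in I$, in the sets $S_i$. Every other block sums to one, so
\begin{equation}\label{eq:marginal}
 (K\circ K')_S(a,y_S)=\sum_{z_I}K_I(a,z_I)\prod_{i\in I}K'_{S_i}(z_i,y_{S_i}).
\end{equation}
Hence $\equiv_k$ is preserved by composition on either side. It is also preserved by mixtures.

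A stochastic kernel $K$ has \emph{width} at most $W$ if there is a clocked model with at most $W$ states at each time, whose states at time $0$ are the elements of $\Sigma$, and whose output from the state $a$ has law $K(a,\cdot)$.

\begin{lem}\label{lem:width}
Width is submultiplicative under composition and subadditive under mixtures. For $x\ge1$, the kernel $B_x$ has width at most $q^x$, and every stochastic kernel of depth $x$ is $\equiv_k$ to one of width at most $(qd^x)^{k+1}$.
\end{lem}
\begin{proof}
For $K\circ K'$, keep the states of both models, and advance the first by one step at the start of each block. For a mixture, choose the component in the first step. Since $B_1$ has width $q$, the bound for $B_x$ follows.

The marginals of order at most $k$ of $K(a,\cdot)$ are described by $(qd^x)^k$ linear functionals. By Carath\'eodory's theorem, they are matched by a law supported on at most $(qd^x)^k+1$ strings. A model can draw one of these strings in its first step and store its index together with $a$.
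\end{proof}

\subsection{Moment Inequalities}

If $\xi_1,\dots,\xi_D$ are independent with mean zero and $p\ge2$, then symmetrization and Khintchine's inequality give
\begin{equation}\label{eq:MZ}
 \Big\|\sum_i\xi_i\Big\|_p\le2\sqrt{pD}\,\max_i\|\xi_i\|_p.
\end{equation}

\begin{thm}[Hypercontractivity, see {\cite[Section 10.3]{OD}}]\label{thm:hyper}
Consider independent random variables, each taking each of its possible values with probability at least $\alpha>0$. If $f$ is a sum of functions that each depend on at most $\ell$ of them, then $\|f\|_2\le C(\alpha)^\ell\|f\|_1$.
\end{thm}

\section{Moments of the Root Posterior}\label{app:moments}

For $y$ in the support of $P_j$, define $e_j(y)\in\mathbb R^\Sigma$ by
\[
 e_j(y)_a=\frac{B_j(a,y)}{P_j(y)}-1.
\]
Its coordinates lie in $[-1,q-1]$, sum to zero, and have mean zero under $P_j$. Let $\sigma_j(p)$ be the $L^p(P_j)$ norm of a coordinate. By symmetry it is the same for all coordinates.

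Let $K$ be a kernel of depth $x$, let $D=d^x$, and write $e^i=e_j(y_i)$. Under $P_j^{\otimes D}$ the vectors $e^1,\dots,e^D$ are independent, and $(K\circ B_j)(a,\cdot)$ has density
\begin{equation}\label{eq:density}
 \sum_zK(a,z)\prod_{i=1}^D(1+e^i_{z_i})=\sum_{I\subseteq[D]}\ \sum_{z_I}K_I(a,z_I)\prod_{i\in I}e^i_{z_i}.
\end{equation}

\begin{lem}\label{lem:moments}
For a subcritical language there is a constant $C$ such that:
\begin{enumerate}
\item[(i)] $\sigma_j(2)\le C\lambda^{j/2}$ for all $j$;
\item[(ii)] $\KL(P_{j+1}\,\|\,P_j^{\otimes d})\le C\lambda^{2j}$ for all $j$;
\item[(iii)] $\sigma_j(p)\le\lambda^{j/8}$ for all $p\ge2$ and $j\ge p^C$.
\end{enumerate}
\end{lem}
\begin{proof}
Take $K=B_x$ in~\eqref{eq:density} and call the density $Z_a$. Let $V=\sum_{i<i'}\|e^i\|_\infty\|e^{i'}\|_\infty$, where $\|\cdot\|_\infty$ is the maximum over the $q$ coordinates. Because the coordinates of $e^i$ sum to zero, the term $I=\{i\}$ equals $\rho^xe^i_a$. Since $1+\|e^i\|_\infty\le q$,
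\[
 Z_a=1+\rho^x\sum_ie^i_a+R_a,\qquad|R_a|\le q^DV.
\]
Averaging over $a$ shows that $P_{j+x}$ has density $\bar Z=1+\bar R$, with $|\bar R|\le q^DV$. Where $\bar Z>0$, the coordinate $e'=e_{j+x}(y)_a$ satisfies $\bar Ze'=Z_a-\bar Z$. That is,
\[
 e'=\rho^x\sum_ie^i_a+R_a-\bar R-\bar Re'.
\]
Using $|e'|\le q-1$ and $\bar Z^{1/p}\le1+|\bar R|$, we get $\bar Z^{1/p}|e'|\le|\rho^x\sum_ie^i_a|+2q^{D+1}V$. By independence, $\|V\|_p\le\frac12D^2q^2\sigma_j(p)^2$. Taking norms in $L^p(P_j^{\otimes D})$ gives
\begin{equation}\label{eq:recursion}
 \sigma_{j+x}(p)\le|\rho|^x\Big\|\sum_ie^i_a\Big\|_p+q^{D+3}D^2\sigma_j(p)^2.
\end{equation}

For $x=1$ and $p=2$ this reads $\sigma_{j+1}(2)\le\sqrt\lambda\,(1+C\sigma_j(2))\,\sigma_j(2)$. Subcriticality and the boundedness of $e_j$ give $\sigma_j(2)\to0$. So $\sigma_j(2)$ eventually decays geometrically, the product $\prod_j(1+C\sigma_j(2))$ converges, and (i) follows. For (ii), the divergence is at most the $\chi^2$-divergence, which is $\E\bar R^2\le C\sigma_j(2)^4$.

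For (iii), let $x$ be the least integer with $4\sqrt p\le\lambda^{-x/4}$, so that $D=p^{O(1)}$. By~\eqref{eq:MZ}, the first term of~\eqref{eq:recursion} is at most $2\sqrt p\,\lambda^{x/2}\sigma_j(p)\le\frac12\lambda^{x/4}\sigma_j(p)$. Also $\sigma_j(p)^p\le q^{p-2}\sigma_j(2)^2$, so $\sigma_j(p)\le C\lambda^{j/p}$ by (i). Hence there is $j_0=p^{O(1)}$ such that $q^{D+3}D^2\sigma_j(p)\le\frac12\lambda^{x/4}$ for all $j\ge j_0$. For these $j$ we have $\sigma_j(p)\le1$ and $\sigma_{j+x}(p)\le\lambda^{x/4}\sigma_j(p)$. Therefore $\sigma_j(p)\le\lambda^{(j-j_0-x)/4}\le\lambda^{j/8}$ once $j\ge2(j_0+x)$.
\end{proof}

\section{Sublogarithmic Memory with a Clock}\label{app:clock}

The language is subcritical throughout this section.

\subsection{Removing Negative Probabilities}

We first show that a signed kernel followed by enough honest levels has the low-order marginals of a true sampler.

\begin{lem}\label{lem:positive}
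There is a constant $C_1$ with the following property. Let $K$ be a kernel of depth $x\ge1$ with $\sum_z|K(a,z)|\le\Lambda$ for all $a$. If $k\ge1$ and $L\ge C_1(x+\log\Lambda)+(2k)^{C_1}$, then $K\circ B_L$ is $\equiv_k$ to a stochastic kernel.
\end{lem}
\begin{proof}
Fix $a$, and let $D=d^x$ and $\mu=P_L^{\otimes D}$. Write $(K\circ B_L)(a,\cdot)=(1+g)\mu$. The vectors of marginals of order at most $k$ of probability measures form a polytope. By the separating hyperplane theorem, it suffices to prove that
\begin{equation}\label{eq:dual}
 \E_\mu[f(1+g)]\ge0
\end{equation}
for every nonnegative $f$ that is a sum of functions of at most $k$ leaves. The constant term of a separating functional can be absorbed into $f$, because $(1+g)\mu$ has total mass one.

Under $\mu$, each leaf is the sum modulo $q$ of a uniform root label and $L$ edge increments with law $\kappa(0,\cdot)$. All the root labels and increments are independent. So $f$ is a sum of functions of at most $k(L+1)$ independent variables. Theorem~\ref{thm:hyper} gives $\|f\|_2\le C_0^{kL}\|f\|_1$, with $C_0$ depending only on $\kappa$. Choose $p\ge2$ with $p=O(k)$ and $C_0^{2k/p}\le\lambda^{-1/16}$, and let $p'$ be the conjugate exponent. By interpolation,
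\[
 \|f\|_{p'}\le\|f\|_1^{1-2/p}\|f\|_2^{2/p}\le\lambda^{-L/16}\|f\|_1.
\]
If $C_1$ is large enough, then Lemma~\ref{lem:moments}(iii) applies with $j=L$, and $2\Lambda D\lambda^{L/16}\le1$. By~\eqref{eq:density} and independence,
\[
 \|g\|_p\le\Lambda\big((1+\sigma_L(p))^D-1\big)\le2\Lambda D\lambda^{L/8}\le\lambda^{L/16}.
\]
H\"older's inequality now gives $|\E_\mu[fg]|\le\|f\|_1=\E_\mu f$, which implies~\eqref{eq:dual}.
\end{proof}

\subsection{Doubling the Order}

\begin{lem}\label{lem:double}
There are positive integer constants $u$ and $C_2$ with the following property. Let $k\ge1$, $m\ge2$ and $x\ge(km)^{C_2}$. Suppose $G\equiv_kB_x$ is stochastic with width at most $2^{\delta x}$. Then for $x'=(m+u)x$ there is a stochastic $G'\equiv_{2k}B_{x'}$ with width at most $2^{(\delta+C_2k/m)x'}$.
\end{lem}
\begin{proof}
For real $\theta$, let $G_\theta=(1-\theta)B_x+\theta G$. This is a kernel, and $G_\theta\equiv_kB_x$. For $t\in\mathbb R^{m+u}$, let
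\[
 K(t)=G_{t_1}\circ G_{t_2}\circ\cdots\circ G_{t_{m+u}},
\]
so that $K(0)=B_{x'}$.

\emph{Step 1: marginals of order at most $2k$ are affine in $t$.} View the outputs as the leaves of a $d^x$-ary tree of height $m+u$. Let $S$ be a nonempty set of at most $2k$ leaves, and let $\mathcal T$ be the union of the paths from the root to $S$. By~\eqref{eq:marginal}, $K(t)_S$ is a sum, over labelings of $\mathcal T$, of products with one factor for each internal node $v$ of $\mathcal T$. If $v$ is in layer $i$, its factor is the marginal of $G_{t_i}$ on the children of $v$ in $\mathcal T$. Let $\deg v$ be the number of these children. The factor is affine in $t_i$, and it is constant in $t_i$ if $\deg v\le k$. Since
\[
 \sum_v(\deg v-1)=|S|-1<2k,
\]
at most one node has $\deg v>k$. This proves the claim.

\emph{Step 2: a random choice of $t$ with mean zero.} For $i\in[m]$, let $N_i\le m$ be the number of $s\in[m]$ with $i\notin\{s,\dots,s+u\}$. For $s\in[m]$, define
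\[
 t^{(s)}_i=\begin{cases}-N_s&\text{if }i=s,\\0&\text{if }s<i\le s+u\text{ or }i>m,\\1&\text{otherwise.}\end{cases}
\]
A coordinate $i\le m$ equals $1$ for $N_i$ values of $s$, equals $-N_i$ for $s=i$, and vanishes otherwise. So $\sum_st^{(s)}=0$, and Step 1 gives
\[
 \frac1m\sum_{s=1}^mK(t^{(s)})\equiv_{2k}B_{x'}.
\]

\emph{Step 3: making each component stochastic.} In $K(t^{(s)})$, only layer $s$ can be signed. Together with the next $u$ layers it forms $G_{-N_s}\circ B_{ux}$, and the rows of $G_{-N_s}$ have $\ell^1$ norm at most $2m+1$. Let $u=\lceil2C_1+1\rceil$. For large $C_2$, the hypothesis on $x$ gives $x\ge\log(2m+1)$ and $x\ge(4k)^{C_1}$. So Lemma~\ref{lem:positive} applies with order $2k$ and $L=ux$. By that lemma and Lemma~\ref{lem:width}, these $u+1$ layers are $\equiv_{2k}$ to a stochastic kernel of width at most $(qd^{(u+1)x})^{2k+1}$.

Make this replacement in every component, and let $G'$ be the uniform mixture of the results. Then $G'$ is stochastic and $G'\equiv_{2k}B_{x'}$. Besides the replaced layers, each component has at most $m$ copies of $G$ and at most $u$ copies of $B_x$. By Lemma~\ref{lem:width}, the logarithm of the width of $G'$ is at most
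\[
 \log m+m\delta x+ux\log q+(2k+1)\log(qd^{(u+1)x})=m\delta x+O(kx).
\]
The implied constant does not depend on $C_2$. Since $x'\ge mx$, the lemma follows.
\end{proof}

\begin{prop}\label{prop:gadget}
There is a constant $C$ such that for every $r\ge1$ and $k=2^r$, there are a depth $x\le2^{2r^2+Cr}$ and a stochastic kernel $G\equiv_kB_x$ of width at most $2^{Cx/k}$.
\end{prop}
\begin{proof}
Let $m=k^2$ and $x_0=(km)^{C_2}$. Start from the kernel of depth $x_0$ that draws all leaves independently from $\kappa^{x_0}(a,\cdot)$. It is $\equiv_1B_{x_0}$ and has width $q$. Apply Lemma~\ref{lem:double} with this $m$ at the orders $1,2,4,\dots,k/2$. The final depth is $x_0(4^r+u)^r\le2^{2r^2+Cr}$. The final value of $\delta$ is at most
\[
 \frac{\log q}{x_0}+\frac{C_2(1+2+\dots+k/2)}{k^2}=O(1/k).\qedhere
\]
\end{proof}

\subsection{From Marginals to Total Variation}

\begin{proof}[Proof of Theorem~\ref{thm:clock}]
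Let $r=\lfloor\frac12\sqrt{\log h}\rfloor$ and $k=2^r$, and take $G$ and $x$ from Proposition~\ref{prop:gadget}. Then $x\le h^{1/2+o(1)}=o(h/k)$. Choose $C_A$ with $\lambda^{C_A/4}\le d^{-A-1}$. For large $h$ we can write $h=Nx+b$ with integers $N\geq1$ and $C_Ah/k\le b\le C_Ah/k+x$.

The sampler draws a uniform root label and applies $G^{\circ N}\circ B_b$. By Lemma~\ref{lem:width}, its width is at most $2^{Ch/k}q^b=2^{O(h/k)}$, as required.

To bound the error, let $H_i=G^{\circ i}\circ B_{h-ix}$. Then $H_0=B_h$, and $H_N$ is the sampler. The kernels $H_i$ and $H_{i+1}$ share the top part $G^{\circ i}$. Below each of its $d^{ix}$ outputs, they apply $B_x\circ B_j$ and $G\circ B_j$ respectively, where $j=h-(i+1)x\ge b$. Since $\sum_{i<N}d^{ix}\le n$, the total error is at most $n\max_{j\ge b}\eta_j$, where
\[
 \eta_j=\max_a\TV\big((G\circ B_j)(a,\cdot),(B_x\circ B_j)(a,\cdot)\big).
\]
Subtract the two densities given by~\eqref{eq:density}. The terms with $|I|\le k$ cancel, because $G\equiv_kB_x$. Each remaining term has $L^1$ norm at most $2\sigma_j(2)^{|I|}$. By Lemma~\ref{lem:moments}(i) and $x=o(b)$, we have $d^x\sigma_j(2)\le\lambda^{b/4}\le\frac12$ for large $h$. Therefore
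\[
 \eta_j\le\sum_{\ell>k}\big(d^x\sigma_j(2)\big)^\ell\le\lambda^{bk/4}\le n^{-A-1}.\qedhere
\]
\end{proof}

\section{The Optimal Memory Without a Clock}\label{app:main}

\subsection{Counting Modulo $n^\gamma$ Suffices}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $j=\lceil\gamma h\rceil+J$ for a constant $J$, so that $j\le h$ for large $h$. Under $P_h$, every subtree of height $i$ has leaf law $P_i$. Hence $\KL(P_h\|P_j^{\otimes d^{h-j}})=d^{h-j}H(P_j)-H(P_h)$, where $H$ denotes entropy. Telescoping, and using Lemma~\ref{lem:moments}(ii) and~\eqref{eq:gamma},
\[
 \KL\big(P_h\,\|\,P_j^{\otimes d^{h-j}}\big)=\sum_{i=j}^{h-1}d^{h-i-1}\,\KL(P_{i+1}\,\|\,P_i^{\otimes d})\le C(d\rho^4)^J.
\]
By Pinsker's inequality, we can fix $J$ so that $d^{h-j}$ independent samples from $P_j$ are within distance $\varepsilon/2$ of $P_h$.

If $w\ge j$, a model with one memory state produces these samples. If $w<j$, take the clocked model for $P_j$ from Theorem~\ref{thm:clock} with $A=2/\gamma$. Its error is at most $n^{-2}$. The reasoning model stores the state of this model and a counter modulo $d^{j-w}$. In each step it simulates the $d^w$ transitions indicated by the counter, and it restarts the clocked model when the counter wraps around. The error is at most $\varepsilon/2+1/n$. Since $j=\Theta(h)$, the memory is $(j-w)\log d+O(h\,2^{-\frac12\sqrt{\log h}})$ bits.
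\end{proof}

\subsection{The Future Reveals the Position}

The lower bound uses only $0<\lambda<1$. We write $Y_1,\dots,Y_n$ for the tokens and $F_s=(Y_{s+1},\dots,Y_{s+\lfloor n/2\rfloor})$.

\begin{lem}\label{lem:decode}
For every $\eta>0$ there is $J$ such that the following holds for large $h$ and $j=\lfloor\gamma h\rfloor-J$. There is a function $\Dec$ on $\Sigma^{\lfloor n/2\rfloor}$ with $P_h(\Dec(F_s)=s)\ge1-\eta$ for every $0\le s<d^j$.
\end{lem}
\begin{proof}
Fix $\phi:\Sigma\to\mathbb R$ with mean zero and variance one under the uniform law. Then $\kappa\phi=\rho\phi$. Fix $i<j$, and number the nodes of height $i$ as $v_0,v_1,\dots$ from left to right. Let $U_b$ be $d^{-i/2}$ times the sum of $\phi(Y_t)$ over the leaves below $v_b$. Grouping pairs of leaves by their common ancestor gives
\begin{equation}\label{eq:second}
 \E U_b^2=1+(1-1/d)\sum_{\ell=1}^i\lambda^\ell\le\sum_{\ell=0}^i\lambda^\ell.
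\end{equation}
Given the labels at height $i$, the $U_b$ are independent. They have conditional means $d^{i/2}\rho^i\phi(X_{v_b})$ and conditional second moments at most $q/(1-\lambda)$.

Let $I$ be an arithmetic progression of positive indices with difference $d$ and length $N=\lfloor d^{h-i-1}/4\rfloor$. Define
\[
 S_I=\frac1{N\lambda^i}\sum_{b\in I}U_{b-1}U_b,\qquad\bar S_I=\frac1N\sum_{b\in I}\phi(X_{v_{b-1}})\phi(X_{v_b}).
\]
Then $\bar S_I$ is the conditional mean of $S_I$. If the elements of $I$ are not multiples of $d$, each pair consists of siblings and $\E S_I=\rho^2$. Otherwise each pair is at an even distance of at least four, and $\E S_I\le\rho^4<\rho^2$.

We next bound the variance. The pairs $\{b-1,b\}$ are disjoint, so $\E(S_I-\bar S_I)^2\le C/(N\lambda^{2i})$. For $\bar S_I$, let $\ell=\lfloor(h-i)/3\rfloor$. For all but an $O(d^{-\ell})$ fraction of $(b,b')\in I^2$, neither index is a multiple of $d^\ell$ and $|b-b'|>d^{2\ell}$. In that case each of the two pairs lies below a single node of height $i+\ell$, and these two nodes are at distance more than $2\ell$. By the Markov property, the two summands then have covariance $O(\rho^{2\ell})$. Since $h-i\ge(1-\gamma)h$, equation~\eqref{eq:gamma} gives
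\[
 \Var(S_I)\le C(d\rho^4)^{\gamma h-i}+Ce^{-ch}.
\]

The decoder finds the base-$d$ digits of $s$, starting with the least significant. Suppose it knows $s\bmod d^i$, and let $b_0=\lfloor s/d^i\rfloor$. It can then locate in $F_s$ the leaves below $v_{b_0+1},v_{b_0+2},\dots$. It computes $S_I$ for the $d$ progressions starting at $b_0+2,\dots,b_0+d+1$. These involve only the first $n/4+2d^i\le\lfloor n/2\rfloor$ tokens of $F_s$. Exactly one of the progressions consists of multiples of $d$, and the decoder guesses that it is the one with the smallest $S_I$. A correct guess determines $b_0\bmod d$, and hence $s\bmod d^{i+1}$.

By Chebyshev's inequality and a union bound over $i<j$, some guess is wrong with probability at most $C(d\rho^4)^J+Che^{-ch}$. This is at most $\eta$ for large $J$ and $h$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $\eta=(1-\varepsilon)/3$, and take $j$ and $\Dec$ from Lemma~\ref{lem:decode}. If $w\ge j$, there is nothing to prove. Otherwise, consider a reasoning model whose output law $Q$ is within distance $\varepsilon$ of $P_h$.

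Let $s$ be one of the $d^{j-w}-1$ positive multiples of $d^w$ below $d^j$. Let $W_s=(Y_{s-d^w+1},\dots,Y_s)$ be the context after $s$ tokens. It has law $P_w$ under $P_h$, and we write $Q_s$ for its law under $Q$. Define the event
\[
 \mathcal E_s=\{\Dec(F_s)=s\}\cap\{\eta\,Q_s(W_s)\le P_w(W_s)\}.
\]
Under $P_h$, the second condition fails with probability at most $\sum_y\eta\,Q_s(y)=\eta$. So $Q(\mathcal E_s)\ge1-2\eta-\varepsilon=\eta$.

Start the model from the context $y$ and the memory state $m$, and apply $\Dec$ to the first $\lfloor n/2\rfloor$ tokens it produces. Let $\pi(\cdot\mid y,m)$ be the law of the result. The model uses the same kernel at every step, so this law does not depend on when $(y,m)$ is reached. Conditioning on the context and the memory after $s$ tokens,
\[
 \eta\le Q(\mathcal E_s)\le\frac1\eta\sum_yP_w(y)\sum_{m\in\mathcal M}\pi(s\mid y,m).
\]
Summing over $s$ gives $|\mathcal M|\ge\eta^2(d^{j-w}-1)$. Hence $\log|\mathcal M|\ge(\gamma h-w)\log d-O(1)$.
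\end{proof}

\section{Square-Root Bounds for the Ising Language}\label{app:sqrt}

In this section we identify $\Sigma$ with $\{\pm1\}$.

\subsection{A Rank Bound in Every Block}

\begin{lem}\label{lem:rank}
Let $r\ge1$ and $\beta=\rho/\sum_{\ell=0}^{2r}\lambda^{-\ell}$. Let $\nu$ be the leaf law of the Ising broadcast process of height $2r+1$ with any root prior. Let $\nu'$ be the output law of a clocked model with fewer than $2^r$ states and any random initial state. Then
\[
 \TV(\nu,\nu')\ge\tau_r:=\tfrac12\big(\beta^2\rho(1-\rho)/2\big)^r.
\]
\end{lem}
\begin{proof}
Let $v_1$ be a child of the root. For odd $i\le2r$, let $v_{i+1}$ and $s_i$ be the last and the first child of $v_i$ respectively. For even $i\le2r$, let them be the first and the last child. Cut the sequence just after the leaf $v_{2r+1}$. The subtree of $s_i$ lies before the cut for odd $i$, and after it for even $i$.

Let $g_i\in[-1,1]$ be the posterior mean of $X_{s_i}$ given the leaves below $s_i$, computed with a uniform prior. Given the spins on the path $v_1,\dots,v_{2r}$, the $g_i$ are independent. By symmetry their conditional means are $\rho\chi_iX_{v_i}$, where $\chi_i=\E[X_{s_i}g_i]=\E g_i^2$ under the uniform prior. If $s_i$ has height $j$ and $U$ is the normalized sum of its leaves, then Cauchy--Schwarz and~\eqref{eq:second}, which holds for every $\lambda$, give
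\[
 \chi_i\ge\frac{(\E[X_{s_i}U])^2}{\E U^2}\ge\frac{\lambda^j}{\sum_{\ell\le j}\lambda^\ell}.
\]
So $\rho\chi_i\ge\beta$.

Define the $2^r\times2^r$ matrix $\Gamma_\nu(I,I')=\E_\nu\prod_{i\in I\cup I'}g_i$, where $I$ ranges over sets of odd indices and $I'$ over sets of even indices. Then $\Gamma_\nu=D_1\mathsf H\,\Pi\,\mathsf H^\top D_2$. Here $D_1,D_2$ are diagonal with entries at least $\beta^r$, and $\mathsf H$ is the $\pm1$ Walsh--Hadamard matrix, whose singular values all equal $2^{r/2}$. The matrix $\Pi$ is the joint law of the odd and the even spins on the path:
\[
 \Pi(z,z')=\pi(z_1)\prod_{i=1}^r\kappa(z_i,z'_i)\prod_{i=2}^r\kappa(z'_{i-1},z_i),
\]
where $\pi$ is the law of $X_{v_1}$. We can factor $\Pi=\Delta_1\kappa_1\Delta_2\kappa_2\cdots\Delta_r\kappa_r$. In this product $\kappa_i$ applies $\kappa$ to coordinate $i$, $\Delta_1$ is diagonal with entries $\pi(z_1)$, and $\Delta_i$ for $i\ge2$ is diagonal with entries $\kappa(z_{i-1},z_i)$. Each $\kappa_i$ has least singular value $\rho$, and all the diagonal entries are at least $(1-\rho)/2$. So the least singular value of $\Gamma_\nu$ is at least $(\beta^2\rho(1-\rho))^r$.

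Under $\nu'$, the two sides of the cut are independent given the state at the cut. Hence $\Gamma_{\nu'}$ has rank less than $2^r$, and
\[
 (\beta^2\rho(1-\rho))^r\le\|\Gamma_\nu-\Gamma_{\nu'}\|_{\mathrm{op}}\le2^r\cdot2\,\TV(\nu,\nu').\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:sqrt}]
For exact sampling, apply Lemma~\ref{lem:rank} to the first subtree of height $2r+1$, where $r=\lfloor(h-1)/2\rfloor$.

Now let $2r+1\le h/2$, and let $Q$ be the output law of a clocked model with fewer than $2^r$ states. Split the leaves into the $N\ge\sqrt n$ subtrees of height $2r+1$. Given any values of the earlier blocks that are possible under $Q$, the laws of the next block under $P_h$ and $Q$ are of the form $\nu$ and $\nu'$ in Lemma~\ref{lem:rank}. Their Hellinger affinity $\sum_y\sqrt{\nu(y)\nu'(y)}$ is therefore at most $(1-\tau_r^2)^{1/2}$. Summing out the blocks from last to first,
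\[
 1-\TV(P_h,Q)\le\sum_y\sqrt{P_h(y)Q(y)}\le\exp(-N\tau_r^2/2).
\]
This tends to zero if $\tau_r\ge n^{-1/8}$. Now $\log(1/\tau_r)$ is $O(r^2)$ for $\lambda<1$, $O(r\log r)$ for $\lambda=1$, and $O(r)$ for $\lambda>1$. So we may take $r$ to be a small constant times $\sqrt h$, $h/\log h$ and $h$ respectively.
\end{proof}

\subsection{A Matching Sampler for $d\rho<1$}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sqrt}]
We use the usual percolation description of the process. Each edge is open with probability $\rho$. A child copies its parent across an open edge and otherwise draws a fresh uniform spin. Call $v$ \emph{live} if an open downward path joins it to a leaf; in particular, leaves are live. A node of height $j$ is live with probability at most $(d\rho)^j$. Define the \emph{mark} of $v$ to be $X_v$ if $v$ is live, and $*$ otherwise.

The marks outside the subtree of $v$ depend on the randomness below $v$ only through whether $v$ is live. If $v$ is not live, then no live descendant is joined to $v$ by an open path, so the marks below $v$ do not depend on $X_v$. It follows that, given the mark of $v$, the marks below $v$ are independent of all the other marks.

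We can therefore sample the marks in depth-first order, drawing the $d$ marks of the children of each node jointly, given the mark of that node. This is an exact clocked sampler for $P_h$. Its state at a leaf lists, for each height $0\le j<h$, the marks of the ancestor $v_j$ of height $j$ and of the siblings of $v_j$. There are at most $3^{dh}$ states at each time.

Call a state \emph{rare} at time $t$ if it occurs then with probability less than $n^{-2}3^{-dh}$. Replace all rare states by one absorbing state with arbitrary output. This changes the output law by at most $1/n$. It remains to count the states that are not rare at a given time.

For such a state, let $I$ be the set of heights $j$ at which some sibling of $v_j$ is live. These siblings have disjoint subtrees, so the state has probability at most $\prod_{j\in I}(d\rho)^j$. Hence $\sum_{j\in I}j=O(h)$.

Let $I'$ be the set of $j\ge1$ at which $v_j$ and $v_{j-1}$ have different marks. If $j\in I'$ and $v_j$ is live, its open path to a leaf cannot pass through $v_{j-1}$, so $j-1\in I$. If $j\in I'$ and $v_j$ is not live, then the next element of $I'$, if there is one, is of the first kind. Therefore $\sum_{j\in I'}j\le2\sum_{j\in I}(j+1)+h=O(h)$.

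The state is determined by the set $I\cup I'\cup\{0\}$, whose sum is at most $Ch$, together with the $d$ marks at each height in this set. For any $\alpha>0$, the number of such descriptions is at most
\[
 e^{\alpha Ch}\prod_{j\ge0}\big(1+3^de^{-\alpha j}\big)\le\exp\Big(\alpha Ch+\frac{3^d}{1-e^{-\alpha}}\Big).
\]
Taking $\alpha=h^{-1/2}$ leaves $2^{O(\sqrt h)}$ states.
\end{proof}

\end{document}
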